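\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bq}{\hat{\mathbf{q}}}

\begin{document}

\title{Queue-Length and Utility Guarantees for Traffic Steering in O-RAN: A One-Inequality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
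For traffic steering in open radio access networks (O-RAN), Nguyen \textit{et al.} proposed a joint flow-split distribution, congestion control and scheduling (JFCS) algorithm with a scaling factor $\varphi$. Their main theorem bounds the mean distance between the steady-state and optimal queue-lengths by $\sfC_1\sqrt{\varphi}$, and they deduce an $\mathcal{O}(1/\varphi)$ utility gap. We give a simpler proof, which uses no Lagrange duality, no estimate on the inverse marginal utility and no Lyapunov function centered at the optimum. In particular: $i)$ both theorems follow by substituting a test rate into one elementary inequality, with constants no larger than the original ones; $ii)$ the same substitution handles saturation of the congestion controller, which the original proof leaves out; and $iii)$ three examples show that the queue-length bound becomes false if the conventions of the original proof are simply dropped.
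\end{abstract}

\section{Introduction}
An open radio access network (O-RAN) can serve each user through several radio units and control the traffic on more than one time scale. The joint flow-split distribution, congestion control and scheduling (JFCS) algorithm of Nguyen \textit{et al.} \cite{Nguyen} exploits this freedom. In its fast loop, every flow has an auxiliary queue. A long queue lowers the admitted rate of that flow and raises its weight at the scheduler. A scaling factor $\varphi$ sets the balance between backlog and utility.

The central guarantee is \cite[Theorem 1]{Nguyen}: in steady state, the auxiliary queues lie within mean distance $\sfC_1\sqrt{\varphi}$ of an optimal vector whose size is of order $\varphi$. The stability and optimality results of \cite{Nguyen} are derived from it.

\subsection{Motivation}
The proof in \cite{Nguyen} follows the squared distance to the optimal queue vector from slot to slot. To show that this distance contracts, it needs the Karush--Kuhn--Tucker (KKT) conditions and a global lower bound on the slope of the controller. The slope bound fails wherever the admitted rate is clipped. Moreover, the passage from queues to utility omits a first-order term that need not vanish at a constrained optimum, so the utility bound needs a further argument.

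\subsection{Main Contributions}
This leads to a question: \textit{Can the queues be located without showing that anything contracts?} They can, for the following reason. The controller does at least as well as any test rate. If the queues were far from their optimal values, a test rate near the optimum would certify a utility above the maximum. Our contributions are as follows.
\begin{itemize}
\item We state this comparison as one inequality (Lemma~\ref{lem}). One test rate gives the queue-length theorem, and another gives the optimality theorem. The proofs rely only on Jensen's inequality, Taylor's formula and telescoping sums.
\item In the unclipped setting analyzed in \cite{Nguyen}, we obtain the bound $\sfC_1\sqrt{\varphi}$ for every $\varphi$. With clipping, we obtain it for all $\varphi$ above an explicit threshold, provided the optimal rates are below the cap. The optimality theorem holds with clipping for every $\varphi$.
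\item We show that, with clipping, neither the threshold nor the condition on the cap can be omitted. We also show that the scheduler must be read as in the proof of \cite{Nguyen}, that is, without a binding delay constraint.
\end{itemize}

\subsection{Paper Organization and Mathematical Notation}
Section~\ref{sec:rw} reviews earlier proofs and Section~\ref{sec:model} fixes the model. Section~\ref{sec:perf} states the results, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:con} concludes. The proofs of the lemma and theorems are in Appendices~\ref{app:A}--\ref{app:C} and do not use the examples.

\textit{Mathematical notation:} Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. Inequalities and $[\cdot]^+\triangleq\max\{\cdot,0\}$ act entrywise. We write $A$ and $R$ for the constants $A^{\max}$ and $r^{\max}$ of \cite{Nguyen}, and number the slots $t=1,2,\ldots$

\section{Related Work}\label{sec:rw}
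Queue-length-based congestion control and scheduling was analyzed by Eryilmaz and Srikant \cite{ES07} and, for massive MIMO, by Liu \textit{et al.} \cite{Liu}, whose drift argument is followed in \cite{Nguyen}. The shortest form of that argument known to us is the mean-square recursion for strongly convex stochastic approximation \cite[Sec.~2.1]{NJLS}, applied to the dual problem. The recursion itself is brief, but one must first identify the dual optimum and prove strong convexity, which clipping can destroy. Huang and Neely \cite{HN} need only local growth of the dual function. They take this growth as a hypothesis and obtain tail bounds from an exponential Lyapunov function.

Our ingredients come from another line of work. Comparing the controller with an alternative decision is the drift-plus-penalty method of Neely \cite{NeelyBook,NeelySimple}, and the utility bound in Theorem~\ref{thm2} is his standard one. Queue-dependent perturbations of the optimal rates were used for a different algorithm in \cite{NeelyFast}. Averaging the drift of a square goes back to Kingman; see \cite{ES12}. Our test rate is the gradient step familiar from smooth convex analysis \cite[Theorem 2.1.5]{Nesterov}. In dual terms, Lemma~\ref{lem} corresponds to the constant-step bound on the dual gap (see, \textit{e.g.}, \cite{BR}), and the test rate supplies the growth assumed in \cite{HN}.

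What we add is the direct combination of these ideas: the comparison that bounds the utility also locates the queues, with the constant of \cite{Nguyen} and without passing to the dual. None of the cited results is invoked in our proofs.

\section{Network Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
There are $K$ flows, and slots have length $\tau$. The channel states $\bH[t]$ are independent and identically distributed (i.i.d.). In state $\bH$, the achievable service rates form a nonempty compact set $\mathcal{C}_{\bH}\subset\mathbb{R}_+^K$, which need not be convex. Flow $k$ has utility $U_k$, and $U(\bb)\triangleq\sum_kU_k(b_k)$.

\begin{assumption}\label{as1}
On $[0,A]$, each $U_k$ is increasing and twice continuously differentiable, with $0<\psi\le-U_k''\le\Psi$.
\end{assumption}

Let $\bq[t]$ be the vector of auxiliary queue-lengths, and call $\bx[t]\triangleq\bq[t]/(\varphi\tau)$ the \textit{price}. Starting from $\bq[1]=\mathbf{0}$, the fast loop of JFCS is
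\begin{align}
\ba[t]&=\argmax_{\bb\in[0,A]^K}\bigl\{U(\bb)-\bx[t]^\T\bb\bigr\}\label{eq:a}\\
\br[t]&\in\argmax_{\bs\in\mathcal{C}_{\bH[t]}}\ \bx[t]^\T\bs\label{eq:r}\\
\bq[t+1]&=\bigl[\bq[t]+\tau(\ba[t]-\br[t])\bigr]^+\label{eq:q}
\end{align}
where ties in \eqref{eq:r} are broken by any causal measurable rule. The controller \eqref{eq:a} solves $U_k'(a_k[t])=x_k[t]$ when possible, and otherwise clips the rate to $0$ or $A$. It is continuous in the price.

The queues are bounded. Indeed, $x_k$ grows by at most $a_k/\varphi$ in a slot, and $a_k>0$ implies $x_k\le U_k'(a_k)\le U_k'(0)-\psi a_k$. By induction,
\begin{equation}\label{eq:bdd}
x_k[t]\le U_k'(0)+A\,[1/\varphi-\psi]^+,\quad\forall k,t.
\end{equation}

As in \cite[Appendix B]{Nguyen}, the steady state is defined by time averaging. The law of $\bq^\infty$ is any weak limit point, as $T\to\infty$, of the average of the laws of $\bq[1],\ldots,\bq[T]$. One exists by \eqref{eq:bdd}, and all limits in $T$ below are taken along the corresponding subsequence. We write $\bx\triangleq\bq^\infty/(\varphi\tau)$, let $\ba$ be the rate chosen by \eqref{eq:a} at price $\bx$, and put $\ba^\infty\triangleq\E\{\ba\}$.

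\subsection{Problem Formulation}
Let $\mathcal{R}$ be the closed convex hull of the means $\E\{\bs\}$ of random vectors $\bs\in\mathcal{C}_{\bH}$, where $\bH$ has the channel distribution. This set of long-term service rates is compact under Assumption~\ref{as2} below. The optimal rate vector $\ba^*$ solves
\begin{equation}\label{eq:num}
\max_{\bb\in[0,A]^K}U(\bb)\quad\mathrm{s.t.}\quad\bb\le\br\ \text{ for some }\br\in\mathcal{R}.
\end{equation}
As in \cite{Nguyen}, the optimal queue-length vector is $\bq^*\triangleq\varphi\tau\nabla U(\ba^*)$.

\begin{remark}\label{rem:conv}
The theorems of \cite{Nguyen} leave some conventions implicit, and we take them from the proof in \cite[Appendix B]{Nguyen}. That proof treats $\bq[t]$ as a Markov chain, which corresponds to i.i.d.\ channels (see also Remark~\ref{rem:frames}). It applies the curvature bounds to all admitted rates. Its scheduler maximizes over the whole of $\mathcal{C}_{\bH}$, so the delay constraint \cite[Eq.~(6)]{Nguyen} and the flow split play no role. Finally, it uses $U_k'(a_k)=x_k$ throughout, so the controller is never clipped. We adopt the first three conventions. The last is case (i) of Theorem~\ref{thm1} and is not otherwise assumed.
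\end{remark}

\section{Performance Analysis of the JFCS Algorithm}\label{sec:perf}
We first record the remaining hypothesis of \cite{Nguyen}, and then state the comparison inequality and its consequences.

\begin{assumption}\label{as2}
Every $\mathcal{C}_{\bH}$ lies in $[0,R]^K$, and $\E\{a_k^2[t]\}\le A_1^{\max}$ for all $k$ and $t$.
\end{assumption}

Our constant $B$ and the constant $\sfC_1$ of \cite{Nguyen} are
\[
B\triangleq\frac{K(A+R)^2}{8},\qquad
\sfC_1\triangleq\sqrt{\frac{K\tau^2\Psi}{2}\bigl(A_1^{\max}+R^2\bigr)}.
\]
The queues start empty, so $a_k[1]=A$ and hence $A^2\le A_1^{\max}$. Since $(A+R)^2\le2(A^2+R^2)$, we have
\begin{equation}\label{eq:const}
2\tau^2\Psi B\le\sfC_1^2.
\end{equation}
Assumptions~\ref{as1} and~\ref{as2} are in force from now on.

\begin{lemma}[Comparison inequality]\label{lem}
For every $\varphi>0$ and every random test rate $\bb\in[0,A]^K$, which may depend on $\bx$,
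\begin{equation}\label{eq:key}
\E\bigl\{U(\bb)+\bx^\T(\ba^*-\bb)\bigr\}-\frac{B}{\varphi}\le U(\ba^\infty)\le U(\ba^*).
\end{equation}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:A}. The network need not be able to carry the test rate $\bb$.

\begin{theorem}[Mean divergence of the queue-length]\label{thm1}
Suppose that at least one of the following holds:
\begin{itemize}
\item[(i)] the controller is unclipped in steady state, \textit{i.e.}, $\nabla U(\ba)=\bx$ almost surely;
\item[(ii)] $\delta\triangleq A-\max_ka_k^*>0$ and $\varphi\ge\max\{1/\psi,\,2B/(\Psi\delta^2)\}$.
\end{itemize}
Then
\begin{equation}\label{eq:thm1}
\E\{\|\bq^\infty-\bq^*\|\}\le\tau\sqrt{2\Psi B\varphi}\le\sfC_1\sqrt{\varphi}.
\end{equation}
\end{theorem}
\noindent The proof, in Appendix~\ref{app:B}, moves the test rate from $\ba^*$ in the direction of $\bq^*-\bq^\infty$. Case (i) is \cite[Theorem 1]{Nguyen}, read as in Remark~\ref{rem:conv}. Case (ii) allows clipping and involves only the problem data.

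\begin{corollary}[Queue-stability]\label{cor}
For all $\varphi$ and $t$, we have $\|\bq[t]\|_1\le\varphi\tau\sum_kU_k'(0)+K\tau A$. In either case of Theorem~\ref{thm1},
\begin{equation}\label{eq:cor}
\E\{\|\bq^\infty\|_1\}\le\varphi\tau\sum\nolimits_kU_k'(a_k^*)+\sqrt{K}\,\sfC_1\sqrt{\varphi}.
\end{equation}
\end{corollary}
\begin{proof}
The first bound follows from \eqref{eq:bdd}. For the second, apply \eqref{eq:thm1} to $\|\bq^\infty\|_1\le\|\bq^*\|_1+\sqrt{K}\|\bq^\infty-\bq^*\|$.
\end{proof}
In \cite[Corollary 1]{Nguyen}, the sum in \eqref{eq:cor} is further bounded by $K\Psi A$. That step uses $U_k'(a_k^*)\le\Psi a_k^*$, which is an additional condition on the utilities.

\begin{theorem}[Optimality]\label{thm2}
For every $\varphi>0$, with or without clipping,
\begin{align}
\|\ba^\infty-\ba^*\|&\le\sqrt{\frac{2B}{\psi\varphi}}\le\frac{\sfC_2}{\sqrt{\varphi}}\label{eq:rate}\\
U(\ba^*)-U(\ba^\infty)&\le\frac{B}{\varphi}\le\frac{\sfC_3}{\varphi}\label{eq:util}
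\end{align}
where $\sfC_2\triangleq\sfC_1/(\psi\tau)$ and $\sfC_3\triangleq\Psi\sfC_1^2/(2\psi^2\tau^2)$.
\end{theorem}
\noindent This contains \cite[Theorem 2]{Nguyen}.\footnote{These are the definitions of $\sfC_2$ and $\sfC_3$ in \cite{Nguyen}. The expanded forms printed there have $\psi$ where the definitions give $\psi^2$.} The proof, in Appendix~\ref{app:C}, takes $\bb=\ba^*$ and does not use Theorem~\ref{thm1}.

\begin{remark}\label{rem:frames}
Channels may also be correlated within independent frames of $T_f$ slots, with the same distribution in every slot. Independence is used only in \eqref{eq:mw}. Let $t_0$ be the first slot of the frame containing $t$, so that $\bH[t]$ is independent of $\bx[t_0]$. The map $\by\mapsto\max_{\bs\in\mathcal{C}_{\bH[t]}}\by^\T(\bs-\ba^*)$ is $R$-Lipschitz for $\|\cdot\|_1$, and $\|\bx[t]-\bx[t_0]\|_1\le D/\varphi$ with $D\triangleq K(T_f-1)\max\{A,R\}$. Thus \eqref{eq:mw} holds up to an error $RD/\varphi$, and the statements in terms of $B$ hold with $B+RD$ in its place.
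\end{remark}

\section{Examples on the Role of the Hypotheses}\label{sec:ex}
The following examples satisfy Assumptions~\ref{as1} and~\ref{as2} with $\tau=\psi=1$ and $\Psi=2$. The first two show that these assumptions alone do not imply \eqref{eq:thm1}, however $\bq^*$ is defined.

\subsection{Small Scaling Factor}
Take $K=1$, $A=2$, $U(a)=3a-a^2/2$ and $r[t]\equiv1$. For $\varphi\le1/3$, the queue alternates between $0$ and $1$. Hence $\E\{|\hat q^\infty-z|\}\ge1/2$ for every $z$, whereas $\sfC_1\sqrt{\varphi}\to0$ as $\varphi\to0$.

\subsection{Optimal Rate at the Cap}
Take $K=A=1$ and $U(a)=2a-a^2/2$, and let $r[t]$ be $0$ or $2$ with equal probability, so that $a^*=A$. Let $\varphi$ be a multiple of $4$ and write $q=\hat q^\infty$. By \eqref{eq:bdd}, $a=1-[q-\varphi]^+/\varphi$. From $q\le\varphi$ the queue moves to $q+1$ or $[q-1]^+$. From $q>\varphi$ the two moves end at or above $\varphi+1$ and $\varphi-1$, respectively. Both moves are continuous in $q$, so the law of $q$ is invariant.

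Put $F_m\triangleq\E\{\min\{[m-q]^+,1\}\}$. Invariance gives $2F_m=F_{m-1}+F_{m+1}$ for $m=1,\ldots,\varphi-1$. As $F_0=0$, it follows that $F_m=mF_\varphi/\varphi$. The mean increment of $q$ is zero, so $\E\{[q-\varphi]^+\}=\varphi F_1/2=F_\varphi/2$. Counting only upward moves gives $\E\{[q-\varphi]^+\}\ge(1-F_\varphi)/2$. Therefore $1/2\le F_\varphi\le1$, and
\begin{align*}
\mathsf{Prob}(q<\varphi/4)&\ge F_{\varphi/4}\ge1/8\\
\mathsf{Prob}(q>\varphi/2-1)&\ge1-F_{\varphi/2}\ge1/2.
\end{align*}
Thus $\E\{|q-z|\}\ge(\varphi-4)/32$ for every $z$, and even the order $\mathcal{O}(\sqrt{\varphi})$ fails.

\subsection{Binding Delay Constraint}
With one radio unit, one slot per frame and reliability levels $\epsilon_k=1$, the constraint \cite[Eq.~(6)]{Nguyen} reads $\sum_{\ell\le t}r_k[\ell]\ge t\bar A_k$, where $\bar A_k$ is the mean arrival rate. Suppose it is imposed on the scheduler and on the policies that define the optimum. Take $K=A=2$, constant arrivals $(1/2,1/4)$, $U_1(a)=3a-a^2/2$ and $U_2(a)=10a-a^2/2$. Let $\mathcal{C}_h=\{\br\ge\mathbf{0}:r_1/h+r_2\le1\}$, with $h$ uniform on $\{1,2\}$.

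For $\varphi\ge1$, we have $x_1[t]\le3$ by \eqref{eq:bdd}. The price $x_2$ rises by at least $1/\varphi$ while it is below $8$, and it never falls by more than $1$ in a slot. So eventually $x_2[t]\ge7>2x_1[t]$, and flow 1 receives the least service permitted. Once its surplus is used up, $r_1[t]=1/2$ in every slot, which gives $\ba^\infty\le(1/2,5/8)$.

Now serve flow 1 at rate $6/5$ when $h=2$ and at the least permitted rate when $h=1$, and give the rest to flow 2. This policy is feasible. The surplus of flow 1 has positive drift, so service is forced only finitely often, and the long-term rates are $(3/5,7/10)$. The utility gap and $\|\ba^\infty-\ba^*\|$ therefore stay bounded away from zero. The controller is $1$-Lipschitz here, so $\E\{\|\bq^\infty-\bq^*\|\}\ge\varphi\|\ba^\infty-\ba^*\|$. Both theorems fail for this scheduler.

\section{Conclusion}\label{sec:con}
We have derived the queue-length and optimality guarantees of JFCS from one comparison inequality, with constants no larger than those of \cite{Nguyen}. The inequality uses the controller only as a maximizer, so clipping is handled by shortening the test step. When the delay constraint binds, such guarantees would in general require a different scheduler.

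\appendices
\section{Derivation of the Comparison Inequality}\label{app:A}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\textit{Right-hand inequality.} By \eqref{eq:q}, $\tau(\ba[t]-\br[t])\le\bq[t+1]-\bq[t]$. Take expectations and average over $t\le T$. The right side tends to zero by \eqref{eq:bdd}, and the average of $\E\{\br[t]\}$ lies in the compact set $\mathcal{R}$. Hence $\ba^\infty$ is feasible for \eqref{eq:num}, and $U(\ba^\infty)\le U(\ba^*)$.

\textit{Left-hand inequality.} For fixed $\by\ge\mathbf{0}$, every $\br\in\mathcal{R}$ satisfies $\by^\T\br\le\E\{\max_{\bs\in\mathcal{C}_{\bH}}\by^\T\bs\}$, and hence so does $\ba^*$. Since $\bH[t]$ is independent of $\bx[t]$, rule \eqref{eq:r} gives
\begin{equation}\label{eq:mw}
\E\{\bx[t]^\T\ba^*\}\le\E\{\bx[t]^\T\br[t]\}.
\end{equation}
For all real $y$, $z$ and $c$,
\begin{align*}
([y+z]^+-c)^2&\le(y+z-c)^2+c^2\\
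&=(y-c)^2+2yz+(z-c)^2
\end{align*}
because the left side equals either $(y+z-c)^2$ or $c^2$. Take $y=\varphi x_k[t]$ and $z=a_k[t]-r_k[t]\in[-R,A]$, and let $c=(A-R)/2$ be the midpoint of this interval. Then $[y+z]^+=\varphi x_k[t+1]$ and $(z-c)^2\le2B/K$. Summing over $k$ and using \eqref{eq:mw}, we find that $L[t]\triangleq\sum_k(\varphi x_k[t]-c)^2$ satisfies
\[
\E\{L[t+1]-L[t]\}\le2B-2\varphi\,\E\{\bx[t]^\T(\ba^*-\ba[t])\}.
\]
On averaging over $t\le T$, the left side telescopes and tends to zero. Therefore
\begin{equation}\label{eq:gap}
\E\{\bx^\T(\ba^*-\ba)\}\le B/\varphi.
\end{equation}
Finally, \eqref{eq:a} gives
\[
U(\bb)+\bx^\T(\ba^*-\bb)\le U(\ba)+\bx^\T(\ba^*-\ba).
\]
By Jensen's inequality and \eqref{eq:gap}, the right side has mean at most $U(\ba^\infty)+B/\varphi$. This proves Lemma~\ref{lem}.\hfill$\square$

\section{Proof of Theorem \ref{thm1}}\label{app:B}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
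Put $\bd\triangleq\bx-\nabla U(\ba^*)=(\bq^\infty-\bq^*)/(\varphi\tau)$. By \eqref{eq:const}, it suffices to show that $\E\{\|\bd\|\}\le\sqrt{2\Psi B/\varphi}$. Let $\theta\ge0$ be a step, possibly random, such that $\bb\triangleq\ba^*-\theta\bd$ lies in $[0,A]^K$. Taylor's formula gives
\[
U(\bb)\ge U(\ba^*)-\theta\,\nabla U(\ba^*)^\T\bd-\tfrac{\Psi}{2}\theta^2\|\bd\|^2.
\]
Adding $\bx^\T(\ba^*-\bb)=\theta\bx^\T\bd$ and applying \eqref{eq:key}, we obtain
\begin{equation}\label{eq:step}
\E\bigl\{\bigl(\theta-\tfrac{\Psi}{2}\theta^2\bigr)\|\bd\|^2\bigr\}\le B/\varphi.
\end{equation}

\textit{Case (i).} Take $\theta=1/\Psi$. Since $d_k=U_k'(a_k)-U_k'(a_k^*)$ and $0<-U_k''\le\Psi$, each $b_k$ lies between $a_k^*$ and $a_k$. So \eqref{eq:step} applies and gives $(\E\{\|\bd\|\})^2\le\E\{\|\bd\|^2\}\le2\Psi B/\varphi$.

\textit{Case (ii).} Let $\varepsilon\triangleq\sqrt{2B/(\Psi\varphi)}\le\delta$, and take the shorter step $\theta=\min\{1/\Psi,\varepsilon/\|\bd\|\}$, with $\varepsilon/0=\infty$. Then $b_k\le a_k^*+\varepsilon\le A$. As $\varphi\ge1/\psi$, \eqref{eq:bdd} gives $d_k\le U_k'(0)-U_k'(a_k^*)\le\Psi a_k^*$, so $b_k\ge0$. The integrand in \eqref{eq:step} is at least $\varepsilon\|\bd\|-\Psi\varepsilon^2/2$: the difference is $0$ if $\theta=\varepsilon/\|\bd\|$, and $(\|\bd\|-\Psi\varepsilon)^2/(2\Psi)$ if $\theta=1/\Psi$. Hence
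\[
\E\{\|\bd\|\}\le\frac{B}{\varphi\varepsilon}+\frac{\Psi\varepsilon}{2}=\sqrt{2\Psi B/\varphi}
\]
as required.\hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{app:C}
Taking $\bb=\ba^*$ in \eqref{eq:key} gives $U(\ba^*)-U(\ba^\infty)\le B/\varphi$. By Appendix~\ref{app:A} and convexity, the segment from $\ba^*$ to $\ba^\infty$ is feasible for \eqref{eq:num}. The derivative of $U$ along it at $\ba^*$ is therefore nonpositive, and Taylor's formula gives
\[
\tfrac{\psi}{2}\|\ba^\infty-\ba^*\|^2\le U(\ba^*)-U(\ba^\infty)\le B/\varphi.
\]
Lastly, \eqref{eq:const} and $\psi\le\Psi$ imply $2B/\psi\le\sfC_2^2$ and $B\le\sfC_3$. This proves \eqref{eq:rate} and \eqref{eq:util}.\hfill$\square$

\end{document}
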